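# Efficient Identification of mRNA–Protein Networks from Snapshots, Uniformly up to the Tipping Point

Claude

*Autonomous unpublished manuscript*

## Abstract

The system matrix of a linearised gene network can be recovered from snapshot data by inverting a Lyapunov equation. For $n$ genes and a dominant eigenvalue $-\lambda$, the existing guarantee asks for order $n^3\lambda^{-2}\log n$ cells, even on simple modular networks. It therefore degenerates in the pre-disease stage, where $\lambda\to0$. We construct a polynomial-time estimator that attains the Cramér–Rao risk up to a factor $1+o(1)$ once the number of cells satisfies $M\gg n\log n$, although there are $n^2+3n$ unknowns. A finite-sample local minimax bound matches it, including the constant. Both results depend on identifiability margins that stay positive at almost every fold bifurcation, so they are uniform as $\lambda\to0$. Intervention targets can be ranked from order $n\log n$ cells. For networks with $s$ regulators per gene, a second estimator, which is not polynomial-time, has squared error per gene of order $s/M$ up to a logarithm, for every $M\ge1$.

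## 1 Introduction

Dynamical network biomarker theory detects an approaching disease transition through growing fluctuations in gene expression (Chen et al., 2012; Oku & Aihara, 2018). Choosing an intervention also requires the system matrix $A$. Anonymous (2026) estimates $A$ for an mRNA–protein network by structured least squares on the Lyapunov equation. Under a hypothesis on the smoothing error, Theorem 2 of that paper gives

$$\|\widehat A-A\|_F\lesssim\frac{\|A\|_F}{\sigma_\star}\,nR_\infty^2\sqrt{\frac{\log(n/\delta)}{M}}.\tag{1}$$

Here $\sigma_\star$ is an identifiability margin and $R_\infty$ bounds the sampled coordinates. The fluctuations that signal the transition make $R_\infty$ diverge, and no lower bound accompanies (1). Elsewhere, the Lyapunov Lasso has a finite-sample guarantee that needs irrepresentability and more samples than nonzero entries, with constants that grow with the covariance (Dettling et al., 2024). Recke & Hansen (2026) prove fixed-dimensional asymptotic normality for a non-Gaussian version of the problem. Appendix A discusses related work and the origin of our tools.

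We make three contributions. (a) **Bounds that survive the transition.** Weighting the Lyapunov equation removes the dependence on the largest variance (Proposition 1, Theorem 1). (b) **The exact risk.** We attain the Cramér–Rao bound with a sample size nearly linear in $n$, prove a matching lower bound, and derive a guarantee for intervention targets (Theorems 2 and 3, Corollaries 1 and 2). (c) **Fewer cells than genes.** For sparse networks we remove the minimum sample size altogether (Theorem 4). To our knowledge, none of these was known for continuous Lyapunov models. The four theorems hold for every identifiable zero pattern.

## 2 Preliminaries and Background

**Dynamics and snapshots.** Deviations from equilibrium follow $dx=Ax\,dt+\sigma\,dw$ in $\mathbb R^d$, with $d\ge2$ and $\sigma>0$ known. If $A$ is Hurwitz, the stationary law is $N(0,C)$, where $C=C(A)$ solves

$$AC+CA^\top+D=0,\qquad D=\sigma^2I.\tag{2}$$

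The matrix $A$ lies in a known linear space $\mathcal S$ of dimension $p$. The mRNA–protein model has $d=2n$, $p=n^2+3n$ and

$$\mathcal S=\mathcal S_n:=\left\{\begin{bmatrix}D_1&B\\D_2&D_3\end{bmatrix}:D_1,D_2,D_3\text{ diagonal},\ B\in\mathbb R^{n\times n}\right\}.$$

The margin in (1) is $\sigma_\star=\min\|\operatorname{vech}(\Delta C+C\Delta^\top)\|_2$ over $\Delta\in\mathcal S$ with $\|\Delta\|_F=1$.

**Assumption 1.** The matrix $A\in\mathcal S$ is Hurwitz, $\sigma_\star>0$, and the cells $x_1,\dots,x_M$ are independent with law $N(0,C)$.

This is assumed in all theorems, except that Theorem 1 lets the law vary between episodes.

**Notation.** We write $\|\cdot\|$ for operator norms, $\langle\cdot,\cdot\rangle$ for the Frobenius product and $\mathcal L_BY=BY+YB^\top$ for symmetric $Y$. The letter $c$ denotes a sufficiently large absolute constant, which may change between occurrences, and $\delta\in(0,1)$. The Fisher information of one cell is the operator $\mathcal I$ on $\mathcal S$ given by

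$$\langle\Delta,\mathcal I\Delta\rangle=\tfrac12\big\|C^{-1/2}(\mathcal L_A^{-1}\mathcal L_\Delta C)C^{-1/2}\big\|_F^2 .$$

## 3 Addressed Problem and Challenging Issues

**Problem 1.** Determine the best possible error for estimating $A$ from $M$ cells, and attain it uniformly as $A$ approaches a tipping point.

**Challenging issues.** First, $\|C\|$ diverges at the tipping point, so $C$ cannot be estimated to a fixed absolute accuracy. Second, the sample covariance enters the design matrix of the Lyapunov regression, so design and noise are dependent. Third, the relevant regime has $M\ll p$. The estimate then need not be close to $A$ in Frobenius norm, and the usual local expansion of the likelihood is unavailable.

## 4 Proposed Method: Weighted Lyapunov Regression with Corrections

Step (S1) introduces the margins. Step (S2) gives a pilot estimate, which (S3) corrects to an efficient one. Step (S4) proves optimality, (S5) ranks targets, and (S6) treats sparse networks.

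**(S1) Margins that survive the transition.** Put $\tilde\Delta=C^{-1/2}\Delta C^{1/2}$ and $T\Delta=\tilde\Delta+\tilde\Delta^\top$. Let $L$ be any number with $\|\tilde A\|\le L$. With minima over nonzero $\Delta\in\mathcal S$, define

$$\tau=\min\frac{\|T\Delta\|_F}{\|\Delta\|_F},\qquad \alpha=\min\frac{\|T\Delta\|_F}{2\|\tilde\Delta\|_F}\le1,$$

$$\rho=\sup_{t>0}\,\min\frac{4t\,\|(C+tI)^{-1}(\mathcal L_\Delta C)(C+tI)^{-1}\|_F}{\|\Delta\|_F}.$$

Each is positive exactly when $\sigma_\star>0$. We also fix a number $0\le m<d$ of modes that may be critical, and set

$$\nu=\frac{\sigma^2}{2\lambda_{m+1}(C)},$$

with eigenvalues in decreasing order. A lower bound on $\nu$ leaves the $m$ largest variances unrestricted.

**Lemma 1.**

(a) $\|\tilde A\|\le\sqrt3\,\|A\|$ and $\sigma^2\|C^{-1}\|\le2\min(L,\|A\|)$. Hence $1\le\lambda_{m+1}(C)/\lambda_d(C)\le L/\nu$.

(b) $\sigma_\star/\|C\|\le\rho\le\tau$ and $\alpha^{-2}\le2+4\tau^{-2}$.

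A lower bound on $\rho$ thus controls all three margins. Call $A_\circ\in\mathcal S_n$ a *fold point* if $0$ is a simple eigenvalue and all other eigenvalues have negative real part. Fold points whose null vector $v$ has no zero entry are parametrised by $v$, with $v_1=1$, and the free off-diagonal entries. "Almost every" refers to Lebesgue measure in these coordinates. The master-regulator motif is

$$A^\beta=\begin{bmatrix}-I&\beta\mathbf 1e_1^\top\\I&-I\end{bmatrix}.\tag{3}$$

Its eigenvalues are $-1$ and $-1\pm\sqrt\beta$, so $A^1$ is a fold point.

**Proposition 1 (Margins at a fold).**

(a) Let $n\ge3$ and $m=1$. For almost every fold point $A_\circ$, both $\rho$ and $\nu$ stay bounded away from zero as $A\to A_\circ$ through Hurwitz matrices in $\mathcal S_n$.

(b) There are absolute constants $\beta_0\in(0,1)$ and $\rho_0,\nu_0>0$ with the following property. Any direct sum of three-gene modules (3) with gains in $[\beta_0,1)$ has $\rho\ge\rho_0$ with respect to the full space $\mathcal S_n$. If all but $m$ gains equal $\beta_0$, then also $\nu\ge\nu_0$.

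Both results are proved in Appendix B.

**(S2) A pilot estimate from pooled episodes.** Given $\widehat C\succ0$, let

$$\widehat A_0=\arg\min_{B\in\mathcal S}\big\|\widehat C^{-1/2}(\mathcal L_B\widehat C+D)\widehat C^{-1/2}\big\|_F.\tag{4}$$

**Theorem 1 (Pooled identification error).** Let $x_i\sim N(0,C_i)$ be independent, with $C_i\preceq2C$. Let $\widehat C=\sum_iw_ix_ix_i^\top$, with fixed weights $0\le w_i\le1/M$ that sum to one. Write $H=C^{-1/2}(\mathbb E\widehat C-C)C^{-1/2}$ for the relative pooling bias. If $\|H\|\le\alpha/8$ and $M\ge c\alpha^{-2}(d+\log(1/\delta))$, then with probability at least $1-\delta$,

$$\|\widehat A_0-A\|_F\le\frac{cL}{\tau}\left(\sqrt{\frac{d\,(d+\log(1/\delta))}{M}}+\|H\|_F\right).$$

See Appendix C for the proof.

**(S3) Corrections that reach the Cramér–Rao bound.** Choose $\eta\in(0,1]$ and a ridge level $\mu\in(0,L]$. For $S\succ0$ let $\mathcal K_SY=SYS$, and define

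$$\Omega_{B,S}=2\mathcal L_B\mathcal K_S\mathcal L_B^*+2\mu^2\mathcal K_S,\qquad G_{B,S}Y=\arg\min_{\Delta\in\mathcal S}\big\|\Omega_{B,S}^{-1/2}(Y-\mathcal L_\Delta S)\big\|_F.\tag{5}$$

A *correction with gain $G$* takes a fresh batch of cells, with empirical second moment $S$, and replaces the current matrix $B$ by $B-G(\mathcal L_BS+D)$. Put

$$\varepsilon=\eta/50,\qquad J=\lceil\log_2M\rceil,\qquad b_j=\lceil\varepsilon M(J^{-1}+2^{j-J-1})\rceil\quad(1\le j\le J).$$

The estimator has three stages.

1. From $\lceil\varepsilon M\rceil$ cells compute the second moment $S_0$ and the pilot $\widehat A_0$ of (4).
2. Starting at $\widehat A_0$, make $J$ corrections with gain $G_{0,S_0}$ and batch sizes $b_1,\dots,b_J$. Call the result $A'$.
3. Restart at $\widehat A_0$ with gain $G_{A',S_0}$. Make $J$ corrections with batch sizes $b_1,\dots,b_J$, then one with all remaining cells. Call the result $\widehat A$.

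If a step is undefined, output $0$. All computations are linear algebra in dimension $O(d^2)$. Define

$$W_\mu=2\mathcal L_{\tilde A}\mathcal L_{\tilde A}^*+2\mu^2\,\mathrm{Id},\qquad V_\mu=(T^*W_\mu^{-1}T)^{-1},$$

so that $V_0=\mathcal I^{-1}$.

**Theorem 2 (Finite-sample efficiency).** Let $\ell=d+\log(M/\delta)$ and suppose that

$$M\ge c\,\eta^{-3}\Big(\frac L{\alpha\mu}\Big)^2\ell\log(2M).\tag{6}$$

There is an event $\mathcal G$ of probability at least $1-\delta$ such that, for all $U\in\mathcal S$ and $1\le x\le M$,

$$M\,\mathbb E\big[\langle U,\widehat A-A\rangle^2\mathbf 1_{\mathcal G}\big]\le(1+\eta/2)\langle U,V_\mu U\rangle,\tag{7}$$

$$\Pr\big(\mathcal G\cap\{M\langle U,\widehat A-A\rangle^2>cx\langle U,V_\mu U\rangle\}\big)\le2e^{-x}.\tag{8}$$

Always $\|V_\mu\|\le10L^2/\tau^2$. If $\mu^2\le\eta\nu^2/4$, the right side of (7) is at most $(1+\eta)\langle U,\mathcal I^{-1}U\rangle$ on a subspace of codimension at most $m(m+1)/2$, and

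$$M\,\mathbb E\big[\|\widehat A-A\|_F^2\mathbf 1_{\mathcal G}\big]\le(1+\eta)\operatorname{tr}\mathcal I^{-1}+15m^2L^2/\tau^2.\tag{9}$$

Appendix D contains the proof. Near a fold we take $m=1$, so the estimator is efficient on a subspace of codimension at most one. Condition (6) involves neither $p$ nor $\|C\|$.

**(S4) Optimality.** Let $P$ be the orthogonal projector onto eigenvectors of $C$ for $\lambda_{m+1}(C),\dots,\lambda_d(C)$. Consider the shrinking set of alternatives

$$\mathcal N=\{A+\Delta:\Delta\in\mathcal S,\ \Delta=P\Delta P,\ \|\tilde\Delta\|\le r\},\qquad r=\frac{36L}{\alpha}\sqrt{\frac d{\eta M}}.$$

**Theorem 3 (Local minimax bound).** Suppose $M\ge c\,\eta^{-3}(m+1)(L/(\alpha\nu))^4d$. Every member of $\mathcal N$ is Hurwitz, and every estimator $\bar A$ satisfies

$$M\sup_{B\in\mathcal N}\mathbb E_B\|\bar A-B\|_F^2\ge\frac{\operatorname{tr}\mathcal I^{-1}-16mdL^2/\tau^2}{1+\eta}.$$

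The proof is given in Appendix E. The next lemma shows when the correction terms in Theorems 2 and 3 are negligible.

**Lemma 2.** We have

$$\frac{(p-2md)\,\nu^3}{41(m+1)L}\le\operatorname{tr}\mathcal I^{-1}\le\min\left\{\frac{8L^2p}{\tau^2},\ \frac{12\|A\|^2(\operatorname{tr}C)^2}{\sigma_\star^2}\right\}.$$

The second upper bound compares $\sqrt{\operatorname{tr}\mathcal I^{-1}/M}$ with (1) at every parameter. It replaces $\|A\|_F$ by $\|A\|$ and $R_\infty^2$ by the average variance, and it drops the logarithm.

**Corollary 1 (Exact risk for mRNA–protein networks).** Fix $m$ and $\Lambda,\tau_0,\nu_0>0$. Let $n\to\infty$ and $M/(n\log n)\to\infty$. Tune $\widehat A$ as in Appendix F and project it onto $\{B:\|B\|\le2\Lambda\}$. Uniformly over Hurwitz $A\in\mathcal S_n$ with $\|A\|\le\Lambda$, $\tau\ge\tau_0$ and $\nu\ge\nu_0$, we have $\operatorname{tr}\mathcal I^{-1}\asymp n^2$ and

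$$\mathbb E\|\widehat A-A\|_F^2\le(1+o(1))\frac{\operatorname{tr}\mathcal I^{-1}}M,\qquad \inf_{\bar A}\sup_{B\in\mathcal N}\mathbb E_B\|\bar A-B\|_F^2\ge(1-o(1))\frac{\operatorname{tr}\mathcal I^{-1}}M.$$

**(S5) Intervention targets.** Let $\Gamma$ be a contour of length $|\Gamma|$ separating the dominant eigenvalues of $A$ from the others, and let $r_\Gamma=\max_{z\in\Gamma}\|(zI-A)^{-1}\|$. Following Anonymous (2026), nodes are ranked by their participation factors $\kappa(j)$, the diagonal entries of the associated spectral projector. Define $\widehat\kappa(j)$ from $\widehat A$ and the same contour.

**Corollary 2.** Put $u=r_\Gamma L/\tau$. If (6) holds and $M\ge cu^2\ell$, then with probability at least $1-3\delta$,

$$\|\widehat A-A\|\le\frac{cL}\tau\sqrt{\frac\ell M},\qquad \max_j|\widehat\kappa(j)-\kappa(j)|\le c|\Gamma|r_\Gamma\left(u\sqrt{\frac{\log(2d/\delta)}M}+\frac{u^2\ell}M\right).$$

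Lemma 2 and both corollaries are proved in Appendix F.

**(S6) Sparse networks with fewer cells than genes.** Suppose $\mathcal S$ is given by a zero pattern and a bound $\Lambda\ge\|A\|$ is known. For $k,j\ge1$, let $\mathcal A_{k,j}$ consist of the Hurwitz $B\in\mathcal S$ with $\|B\|\le2\Lambda$ and at most $k$ nonzero entries, all in $2^{-j}\Lambda\mathbb Z$. Let $q_B$ be the joint density of the $M$ cells under $B$. Define $\check A$ by minimising, over $k$, $j$ and $B\in\mathcal A_{k,j}$,

$$-\tfrac12\log q_B+\operatorname{pen}(k,j),\qquad \operatorname{pen}(k,j)=k\log(d^22^{j+3})+(k+j)\log2 .$$

**Theorem 4 (No minimum sample size).** Let $A$ have $k$ nonzero entries, with $k$ and their positions unknown, and put $\Xi=2\Lambda\|C\|/\sigma^2\ge1$. For every $M\ge1$, with probability at least $1-\delta$,

$$\|\check A-A\|_F^2\le\frac{c\Lambda^2}{\rho^2}\cdot\frac{k\log(dM\Xi)+\log(1/\delta)}M.$$

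See Appendix G for the proof. With $s\ge1$ regulators per gene on average, $k\le(s+3)n$. For bounded $\Lambda/\rho$ and fixed $\delta$, the squared error per gene is then $O(s\log(nM\Xi)/M)$.

## 5 Example: A Modular mRNA–Protein Network

Take the network of Proposition 1(b) with at least two modules. Let one module have dominant eigenvalue $-\lambda$, with $\lambda\to0$, and let the others have gain $\beta_0$. Then $\|A\|_F\asymp\sqrt n$, and testing on a noncritical module gives $\sigma_\star=O(1)$. The largest coordinate variance has order $1/\lambda$, so (1) requires $R_\infty^2\gtrsim1/\lambda$. With $m=1$, the quantities $L,\alpha^{-1},\tau^{-1},\rho^{-1},\nu^{-1}$ and $r_\Gamma$ are bounded independently of $n$ and $\lambda$.

For fixed small error and fixed confidence, the guarantees ask for the following orders of $M$.

| Loss | Anonymous (2026), at least | This paper |
|---|---|---|
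| Frobenius error | $n^3\lambda^{-2}\log n$ | $n^2$ (Theorem 1) |
| Participation factors | $n^3\lambda^{-2}\log n$ | $n\log n$ (Corollary 2) |
| Squared error per gene | $n^2\lambda^{-2}\log n$ | $\log(n/\lambda)$ (Theorem 4) |

Only the last row uses sparsity. By Theorem 3, the first row is optimal for estimators that must also work on nearby dense networks.

## 6 Conclusions

Large fluctuations near a generic fold do not make the system matrix harder to estimate. Under bounded margins, the local minimax risk is governed by $\operatorname{tr}\mathcal I^{-1}/M$, and weighted linear regressions attain this value well before the number of cells reaches the number of parameters. Sparse networks can be estimated from far fewer cells than genes.

## References

- J. Angrist and A. Krueger. Split-sample instrumental variables estimates of the return to schooling. *J. Bus. Econ. Statist.* 13, 1995.
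- Anonymous. Learning early treatment strategy from snapshots for mRNA-protein regulatory networks. Submission to ICLR 2027, 2026.
- A. Barron and T. Cover. Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37, 1991.
- S. Chatterjee and A. Barron. Information theoretic validity of penalized likelihood. arXiv:1401.6714, 2014.
- L. Chen, R. Liu, Z. Liu, M. Li and K. Aihara. Detecting early-warning signals for sudden deterioration of complex diseases by dynamical network biomarkers. *Sci. Rep.* 2, 2012.
- P. Dettling, R. Homs, C. Améndola, M. Drton and N. R. Hansen. Identifiability in continuous Lyapunov models. *SIAM J. Matrix Anal. Appl.* 44, 2023.
- P. Dettling, M. Drton and M. Kolar. On the Lasso for graphical continuous Lyapunov models. *CLeaR*, PMLR 236, 2024.
- K. Fitch. Learning directed graphical models from Gaussian data. Preprint, 2019.
- A. L. Garcez Vicente and S. Salehkaleybar. Identifiability from stationary covariance in linear SDEs with reciprocal interactions and latent variables. arXiv:2610.31310, 2026.
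- R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.
- L. P. Hansen. Large sample properties of generalized method of moments estimators. *Econometrica* 50, 1982.
- W. Mou, C. J. Li, M. Wainwright, P. Bartlett and M. Jordan. On linear stochastic approximation: fine-grained Polyak–Ruppert and non-asymptotic concentration. arXiv:2004.04719, 2020.
- W. Mou, A. Pananjady, M. Wainwright and P. Bartlett. Optimal and instance-dependent guarantees for Markovian linear stochastic approximation. arXiv:2112.12770, 2021.
- M. Oku and K. Aihara. On the covariance matrix of the stationary distribution of a noisy dynamical system. *NOLTA, IEICE* 9, 2018.
- C. O. Recke and N. R. Hansen. Identifiability and estimation in continuous Lyapunov models. arXiv:2603.17142, 2026.
- G. Varando and N. R. Hansen. Graphical continuous Lyapunov models. *UAI*, 2020.
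- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Detailed Background and Related Work

Graphical continuous Lyapunov models were introduced by Fitch (2019) and Varando & Hansen (2020). Dettling et al. (2023) proved global identifiability for graphs without two-cycles. The trace identity in Lemma 1(b) is a quantitative form of their argument. Garcez Vicente & Salehkaleybar (2026) give conditions for generic identifiability with two-cycles. Anonymous (2026) proves generic identifiability on a component of the stable part of $\mathcal S_n$ by exhibiting one witness. Proposition 1 uses the same strategy on the stability boundary, which needs a new witness. The rank-one divergence of $C$ at a fold is described by Oku & Aihara (2018).

The weight in (5) is a regularised optimal weight from the generalised method of moments (Hansen, 1982). The last correction is a one-step estimator in the sense of Le Cam. Splitting the sample to decouple design and noise is familiar from instrumental variables (Angrist & Krueger, 1995). The corrections form a linear stochastic approximation, for which Mou et al. (2020, 2021) give general directional and instance-dependent bounds. Our analysis controls the iterates in the whitened operator norm. This makes the required sample size depend on $d$ instead of $p$ and removes the dependence on $\|C\|$.

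The likelihood argument in Theorem 4 is the standard one for two-part codes (Barron & Cover, 1991; see Chatterjee & Barron, 2014, for Gaussian graphical models). The new ingredient there is inequality (18). The resolvent expansion for Corollary 2 follows Anonymous (2026), carried to one further order.

## B Proofs of Lemma 1 and Proposition 1

### B.1 Lemma 1

(a) Evaluating (2) on a bottom eigenvector of $C$ gives $\sigma^2\le2\|A\|\lambda_d(C)$. Also $\tilde A+\tilde A^\top=-\sigma^2C^{-1}$, so $\sigma^2\|C^{-1}\|\le2L$. By (2), $C^{-1}AC=-A^\top-\sigma^2C^{-1}$, which has norm at most $3\|A\|$. The matrix $\tilde A^\top\tilde A$ is similar to $A^\top C^{-1}AC$, so its spectral radius is at most $3\|A\|^2$.

(b) Taking $t=\|C\|$ gives $\rho\ge\sigma_\star/\|C\|$. In an eigenbasis of $C$, the inequality $4t/((\lambda_i+t)(\lambda_j+t))\le(\lambda_i\lambda_j)^{-1/2}$ gives $\rho\le\tau$. Finally,

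$$\|T\Delta\|_F^2=2\|\tilde\Delta\|_F^2+2\operatorname{tr}\Delta^2\ge2\|\tilde\Delta\|_F^2-2\tau^{-2}\|T\Delta\|_F^2,$$

which is the bound on $\alpha$. ∎

### B.2 Proposition 1

**Step 1: the precision matrix has a limit.** Put $K=C^{-1}$. Taking $t=1/\|K\|$ in the definition of $\rho$ gives

$$\rho\ge\|K\|^{-1}\min_{\Delta\in\mathcal S_n,\ \|\Delta\|_F=1}\|K\Delta+\Delta^\top K\|_F.\tag{10}$$

Let $A_\circ$ be a fold point with null vector $v$. Choose a $(d-1)\times d$ matrix $N$ with kernel $\mathbb Rv$. Then $NA_\circ=\bar AN$ with $\bar A$ Hurwitz, so $Nx$ has a stationary covariance $\bar C\succ0$.

For Hurwitz $A$ near $A_\circ$, let $-\lambda$ be the eigenvalue near zero. Choose its left eigenvector $w_A$, and a matrix $N_A$ annihilating its right eigenvector, continuously in $A$ with $N_{A_\circ}=N$. In the coordinates $(w_A^\top x,N_Ax)$ the drift is block diagonal. As $A\to A_\circ$, the first variance $\sigma^2|w_A|^2/(2\lambda)$ diverges, the cross-covariance stays bounded, and the remaining block tends to $\bar C$. Block inversion gives

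$$K\to K_\circ:=N^\top\bar C^{-1}N.$$

Since $K_\circ$ has rank $d-1$, $\lambda_2(C)$ stays bounded. By (10), $\liminf\rho>0$ whenever $\Delta\mapsto K_\circ\Delta+\Delta^\top K_\circ$ is injective on $\mathcal S_n$.

Take the rows of $N$ to be $e_i^\top-v_ie_1^\top$ for $i\ge2$. The Gram determinant of this map is then a rational function of the fold coordinates. So (a) follows from one point where the map is injective.

**Step 2: the witness $A^1$, for any $n\ge3$.** Rescale to $\sigma^2=2$. Write the state as $(x,y)$, with coordinate averages $\bar x,\bar y$. The null vector is $v=(\mathbf 1,\mathbf 1)$. Put

$$\Pi=I-\mathbf 1\mathbf 1^\top/n,\quad f=\Pi e_1,\quad X=\Pi x,\quad Y=\Pi y,\quad s=\bar x-\bar y,\quad z=x-y=X-Y+s\mathbf 1.$$

The variables $X,Y,s$ are coordinates modulo $v$. Their drifts are $-X$, $X-Y$ and $-2s+f^\top Y$, and their noises are independent. The stationary covariances are therefore

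$$\operatorname{Cov}(X,X)=\Pi,\quad \operatorname{Cov}(X,Y)=\tfrac12\Pi,\quad \operatorname{Cov}(Y,Y)=\tfrac32\Pi,$$

$$\operatorname{Cov}(X,s)=\tfrac16f,\quad \operatorname{Cov}(Y,s)=\tfrac59f.$$

Suppose $K_\circ\Delta+\Delta^\top K_\circ=0$. Applying this to $v$ gives $\Delta v=2\gamma v$ for some $\gamma$. Thus $N\Delta=\bar\Delta N$ with $\bar\Delta\bar C+\bar C\bar\Delta^\top=0$. Writing $F'=F\circ\Delta$, this says that

$$\operatorname{Cov}(F_1',F_2)+\operatorname{Cov}(F_1,F_2')=0\tag{11}$$

for all linear forms $F_1,F_2$ vanishing on $v$.

*Protein rows.* These have the form $y_i'=g_iz_i+2\gamma y_i$. Taking $F_1=F_2=y_i-y_j$ gives

$$g_i\big(1-\tfrac59(f_i-f_j)\big)+g_j\big(1+\tfrac59(f_i-f_j)\big)=6\gamma .$$

The pairs $(1,j)$ give $4g_1+14g_j=54\gamma$, and the pair $(2,3)$ gives $g_2+g_3=6\gamma$. Hence every $g_i$ equals $3\gamma$, and $y'=\gamma(3x-y)$.

*mRNA rows.* Write $x'=\gamma(x-2y)+u$, where $u=Rz+By$ and $R=\operatorname{diag}(r_i)$. The relation $\Delta v=2\gamma v$ gives $B\mathbf 1=3\gamma\mathbf 1$, so $\Pi By=\Pi BY$. Applying (11) to the pairs $(X,Y)$ and $(X,X)$ gives

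$$\operatorname{Cov}(\Pi u,Y)=0,\qquad\operatorname{Cov}(a^\top u,a^\top X)=0\quad(a\perp\mathbf 1).$$

The vector $\xi=X-Y/3$ is uncorrelated with $Y$, so $\operatorname{Cov}(a^\top Rz,a^\top\xi)=0$. For $a=e_i-e_j$ this reads

$$r_i\big(\tfrac56-\tfrac1{54}(f_i-f_j)\big)+r_j\big(\tfrac56+\tfrac1{54}(f_i-f_j)\big)=0.$$

Both coefficients are positive. Three numbers cannot have pairwise opposite signs, so $R=0$. Then $\operatorname{Cov}(\Pi BY,Y)=0$ gives $\Pi B=0$. Thus $By=(3\gamma\bar y+h^\top Y)\mathbf 1$ for some $h\perp\mathbf 1$, and $s'=-2\gamma s+h^\top Y$.

*Remaining parameters.* For the pairs $(X,s)$ and $(Y,s)$, equation (11) becomes

$$\gamma\big(\tfrac16-\tfrac{10}9-\tfrac13\big)f+\tfrac12h=0,\qquad \gamma\big(\tfrac12-\tfrac59-\tfrac{10}9\big)f+\tfrac32h=0.$$

So $h=\frac{23}9\gamma f=\frac79\gamma f$. This forces $\gamma=0$, $h=0$ and $\Delta=0$, proving (a).

**Step 3: direct sums.** The precision matrix $K^\beta$ of a three-gene module extends continuously to $\beta=1$. There the map of Step 2 is injective. The mRNA block $K^1_{xx}$ is positive definite, because $v$ has a nonzero protein part. Both properties hold uniformly on some interval $[\beta_0,1]$.

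Split $\Delta\in\mathcal S_n$ into module blocks. The diagonal blocks lie in $\mathcal S_3$ and are controlled by the diagonal blocks of $K\Delta+\Delta^\top K$. For $i\ne j$, the block $\Delta_{ij}$ has only a regulatory part $B_{ij}$. The mRNA–protein sub-block of $(K\Delta+\Delta^\top K)_{ij}$ is $K^{\beta_i}_{xx}B_{ij}$, which controls it. Summing squares and applying (10) gives $\rho\ge\rho_0$. Each module has at most one unbounded covariance eigenvalue, which gives the bound on $\nu$. ∎

## C Proof of Theorem 1

**Whitening.** The substitution $x\mapsto C^{-1/2}x$ sends drift matrices $B$ to $\tilde B$, and covariance, noise and residual matrices $Y$ to $C^{-1/2}YC^{-1/2}$. It leaves the objectives in (4) and (5) unchanged. In Appendices C–E we make this substitution and drop the tildes. Thus

$$C=I,\quad A+A^\top=-D,\quad D\succeq2\nu P,\quad\|A\|\le L,\quad T\Delta=\Delta+\Delta^\top,\quad\|T\Delta\|_F\ge2\alpha\|\Delta\|_F.$$

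The losses, the adjoint $T^*$ and the operators $V_\mu,\mathcal I$ still refer to the original inner product on $\mathcal S$.

We use two standard facts (Vershynin, 2018, Chapters 2 and 4). For standard normal $g$ and $|t|\le1/4$, we have $\mathbb Ee^{t(g^2-1)}\le e^{2t^2}$. The unit sphere has a $1/4$-net of at most $9^d$ points, and $\|B\|\le2\max|u^\top Bv|$ over the net, where $u=v$ suffices for symmetric $B$.

**Step 1: a deterministic bound.** Write $\widehat C=I+E$ and $\Delta=\widehat A_0-A$, and suppose $\|E\|\le\alpha/4$. Every $\Theta\in\mathcal S$ satisfies

$$\|\mathcal L_\Theta\widehat C\|_F\ge\|T\Theta\|_F-2\|E\|\|\Theta\|_F\ge\tfrac34\|T\Theta\|_F,$$

so (4) has a unique solution. Its residual is $\mathcal L_\Delta\widehat C+\mathcal L_AE$. Least squares is an orthogonal projection, so the first term has weighted norm at most that of the second. Since $\frac34I\preceq\widehat C\preceq\frac54I$, we obtain $\frac35\|T\Delta\|_F\le\frac83L\|E\|_F$. Hence

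$$\|T\Delta\|_F\le5L\|E\|_F.\tag{12}$$

**Step 2: concentration.** For a unit vector $u$, we have $u^\top(E-H)u=\sum_iw_is_i(g_i^2-1)$ with $0\le s_i\le2$. The moment bound and the net give

$$\|E-H\|\le c\sqrt{(d+\log(1/\delta))/M}\le\alpha/8$$

with probability at least $1-\delta$. Now use $\|E\|_F\le\sqrt d\,\|E-H\|+\|H\|_F$, inequality (12) and the definition of $\tau$. ∎

## D Proof of Theorem 2

Put $\chi=L/(\alpha\mu)\ge1/\alpha$. By (6), every batch has size at least $b:=\varepsilon M/J\ge c\chi^2\ell/\varepsilon^2$. The batches before the last use at most $5\varepsilon M+2J+1\le6\varepsilon M$ cells. So the last batch has size $b_{J+1}\ge(1-6\varepsilon)M$.

We analyse stages 2 and 3 together, taking $W=8L^2\,\mathrm{Id}$ for stage 2 and $W=W_\mu$ for stage 3. In both cases $W\succeq2\mathcal L_A\mathcal L_A^*$ and $2\mu^2\,\mathrm{Id}\preceq W\preceq10L^2\,\mathrm{Id}$. With the norm $|\Delta|=\|W^{-1/2}T\Delta\|_F$ on $\mathcal S$, this gives

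$$\|\Delta\|_F\le2\mu\chi|\Delta|,\qquad\sqrt2\,\|W^{-1/2}\mathcal L_{A+\Delta}\|\le1+2\|\Delta\|/\mu.\tag{13}$$

**Step 1: the pilot.** With probability at least $1-\delta/3$, we have $e:=\|S_0-I\|\le\varepsilon/(15\chi)$. On this event, (12) shows that $\Delta_0=\widehat A_0-A$ satisfies $|\Delta_0|\le\sqrt d$ for both choices of $W$.

**Step 2: the gains.** Assume this event. For stage 3, assume also that $\|A'-A\|\le\varepsilon\mu/30$. We claim that the gain $G$ satisfies

$$|GY|\le(1+\varepsilon)\|W^{-1/2}Y\|_F,\qquad|\Delta-GT\Delta|\le\varepsilon|\Delta|.\tag{14}$$

First, the weight defining $G$ is a scalar multiple of an operator $\widehat W$ lying between $(1-\theta)W$ and $(1+\theta)W$, where $\theta=\varepsilon/3$. In stage 2 this holds because $\mathcal K_{S_0}$ lies between $(1\pm e)^2\,\mathrm{Id}$. In stage 3, the triangle inequality also gives

$$\big|\langle Y,\Omega_{A',I}Y\rangle^{1/2}-\langle Y,WY\rangle^{1/2}\big|\le2\sqrt2\,\|A'-A\|\|Y\|_F\le\tfrac\varepsilon{15}\langle Y,WY\rangle^{1/2}.$$

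So $\Omega_{A',S_0}$ lies between $(1\pm\varepsilon/15)^4W$.

Next, put $\widehat T\Delta=\mathcal L_\Delta S_0$. By (13),

$$\|W^{-1/2}(\widehat T-T)\Delta\|_F\le3\chi e|\Delta|\le\theta|\Delta|.$$

Thus $\widehat T$ is injective and $G\widehat T=\mathrm{Id}$. The map $\widehat TG$ is an orthogonal projection for the weight $\widehat W^{-1}$, so

$$(1-\theta)|GY|\le\|W^{-1/2}\widehat TGY\|_F\le\sqrt{\tfrac{1+\theta}{1-\theta}}\,\|W^{-1/2}Y\|_F.$$

This proves the first part of (14). The second follows from $\mathrm{Id}-GT=G(\widehat T-T)$.

**Step 3: a stopped recursion.** Condition on all data used before the current stage, so that $G$ and $\Delta_0$ are fixed. Let $I+E_j$ be the second moment of batch $j$ and $\Delta_j$ the error after correction $j$. With $R=\mathrm{Id}-GT$,

$$\Delta_j=R\Delta_{j-1}-G\mathcal L_{A+\Delta_{j-1}}E_j.$$

Set

$$r_j=\max\{\varepsilon\mu/30,\ 2^{2-j}\mu\chi\sqrt d\},\qquad\mathcal G_j=\{\|\Delta_i\|\le r_i\text{ for all }i\le j\}.$$

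The event $\mathcal G_0$ holds by (13). Also $r_J=\varepsilon\mu/30$, by (6) and $2^J\ge M$. Define

$$\Delta_j^\circ=R^j\Delta_0-\sum_{i=1}^j\mathbf 1_{\mathcal G_{i-1}}R^{j-i}G\mathcal L_{A+\Delta_{i-1}}E_i,$$

which equals $\Delta_j$ on $\mathcal G_{j-1}$.

Fix $j$ and a linear functional $f$ of norm at most one on $(\mathcal S,|\cdot|)$. Then $f(\Delta_j^\circ)=f(R^j\Delta_0)+\sum_i\langle Z_i,E_i\rangle$, where the symmetric matrix $Z_i$ depends only on batches before $i$. By (13) and (14),

$$\|Z_i\|_F\le z_i:=2^{-1/2}\varepsilon^{j-i}(1+\varepsilon)(1+2r_{i-1}/\mu).\tag{15}$$

Given the past, $\langle Z_i,E_i\rangle$ has mean zero and variance $2\|Z_i\|_F^2/b_i$. Diagonalising $Z_i$ bounds its conditional moment generating function by $\exp(2t^2z_i^2/b_i)$ for $|t|\le b_i/(4z_i)$. Chernoff's bound then gives, with probability at least $1-2e^{-x}$,

$$\Big|\sum_i\langle Z_i,E_i\rangle\Big|\le c\Big(x\sum_i\frac{z_i^2}{b_i}\Big)^{1/2}+cx\max_i\frac{z_i}{b_i}.\tag{16}$$

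**Step 4: the recursion is rarely stopped.** We have $r_{i-1}\le2^{j-i+1}r_j$ and $r_j\ge\varepsilon\mu/30$. Hence $z_i\le c\,2^{-(j-i)}r_j/(\varepsilon\mu)$. Apply (16) to $f(\Delta)=u^\top\Delta v/(2\mu\chi)$ for all $u,v$ in the net, with $x$ a sufficiently large absolute multiple of $\ell$. With probability at least $1-\delta/(3J)$,

$$\|\Delta_j^\circ\|\le2\mu\chi\varepsilon^j\sqrt d+c\,\frac{\chi r_j}\varepsilon\sqrt{\frac\ell b}\le\frac{r_j}2+\frac{r_j}2.$$

So $\Pr(\mathcal G_{j-1}\setminus\mathcal G_j)\le\delta/(3J)$, and $\Pr(\mathcal G_J)\ge1-\delta/3$.

In stage 2, the event $\mathcal G_J$ gives $\|A'-A\|\le\varepsilon\mu/30$, as Step 2 required for stage 3. Let $\mathcal G$ be the intersection of the pilot event and the two events $\mathcal G_J$. Then $\Pr(\mathcal G)\ge1-\delta$, and on $\mathcal G$ we have $\widehat A-A=\Delta_{J+1}^\circ$ from stage 3.

**Step 5: the leading constant.** Take $j=J+1$ in (15). The last term has $2z_{J+1}^2\le(1+\varepsilon)^4$. For $i=J+1-k$ with $k\ge1$, we have $2z_i^2\le(1+\varepsilon)^2(2\varepsilon)^{2k}$ and $b_i\ge2^{-k}\varepsilon M$. Martingale increments are orthogonal and $\varepsilon\le1/50$, so

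$$M\,\mathbb Ef(\Delta_{J+1}^\circ)^2\le Md\,\varepsilon^{2J+2}+\frac{(1+\varepsilon)^4}{1-6\varepsilon}+\frac{(1+\varepsilon)^2}\varepsilon\sum_{k\ge1}(8\varepsilon^2)^k\le\varepsilon+(1+12\varepsilon)+9\varepsilon\le1+\frac\eta2.$$

The same estimates give $\sum_iz_i^2/b_i\le c/M$ and $\max_iz_i/b_i\le c/M$ in (16). The functional $\langle U,\cdot\rangle$ of the original coordinates has squared dual norm $\langle U,V_\mu U\rangle$. Rescaling it and integrating over the earlier stages proves (7) and (8).

**Step 6: removing the ridge.** The bound $W_\mu\preceq10L^2\,\mathrm{Id}$ gives $\|V_\mu\|\le10L^2/\tau^2$. For $\mu\ge0$,

$$\langle U,V_\mu U\rangle=\min\{\langle Y,W_\mu Y\rangle:T^*Y=U\}.$$

The minimiser $Y_U$ at $\mu=0$ is linear in $U$. With $Q=I-P$, the condition $QY_UQ=0$ therefore defines a subspace of codimension at most $m(m+1)/2$. For symmetric $Y$ with $QYQ=0$,

$$-\langle Y,\mathcal L_A^*Y\rangle=\operatorname{tr}(YDY)\ge2\nu\|PY\|_F^2\ge\nu\|Y\|_F^2,$$

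so $\|\mathcal L_A^*Y\|_F\ge\nu\|Y\|_F$. Using $Y_U$ in the minimum gives

$$\langle U,V_\mu U\rangle\le(1+\mu^2/\nu^2)\langle U,\mathcal I^{-1}U\rangle$$

on that subspace, and $(1+\eta/2)(1+\eta/4)\le1+\eta$. Summing (7) over an orthonormal basis adapted to the subspace proves (9). ∎

## E Proof of Theorem 3

Let $\mathcal S^0=\{\Delta\in\mathcal S:\Delta=P\Delta P\}$, which has codimension at most $2md$. Since $P$ commutes with $C$, this condition is unchanged by whitening. Note that $\|\mathcal I^{-1}\|\le8L^2/\tau^2$. The claim is thus trivial if $\mathcal S^0=\{0\}$, and we assume otherwise.

**Step 1: complex perturbations.** Let $\Theta=P\Theta P$ be complex, with $\|\Theta\|\le s\nu$ and $s<1$. Put $B=A+\Theta$. Since $D\succeq2\nu P$,

$$(1-s)D\preceq-(B+B^*)\preceq(1+s)D.$$

So $B$ is Hurwitz. The identity $-\int_0^\infty e^{tB}(B+B^*)e^{tB^*}dt=I$ then gives

$$(1+s)^{-1}I\preceq\int_0^\infty e^{tB}De^{tB^*}dt\preceq(1-s)^{-1}I.$$

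The same holds for the complex conjugate of $B$. By Cauchy–Schwarz, the holomorphic function $C_\Theta=\int_0^\infty e^{tB}De^{tB^\top}dt$ satisfies $\|C_\Theta\|\le2$ for $\|\Theta\|\le\nu/2$. For real $\Theta$ it is the stationary covariance.

**Step 2: the derivative is bounded.** Fix $\Delta\in\mathcal S^0$. For $\|\Theta\|\le\nu/4$, let $X=X_\Theta$ be the derivative of $C_\Theta$ in direction $\Delta$. Cauchy's estimate gives $\|X\|\le8\|\Delta\|/\nu$, so $\|(I-P)X\|_F\le8\sqrt m\,\|\Delta\|_F/\nu$.

Moreover $X=X^\top$ and $BX+XB^\top=-(\Delta C_\Theta+C_\Theta\Delta^\top)$. Pair this equation with $X$ in the Hermitian inner product and take real parts:

$$\tfrac32\nu\|PX\|_F^2\le-\operatorname{tr}\big(X^*(B+B^*)X\big)=2\operatorname{Re}\operatorname{tr}(X^*\Delta C_\Theta)\le4\|PX\|_F\|\Delta\|_F.$$

Combining the bounds on $PX$ and $(I-P)X$ gives

$$\|X_\Theta\|_F\le9\sqrt{m+1}\,\|\Delta\|_F/\nu.\tag{17}$$

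**Step 3: the information is nearly constant.** From $\mathcal L_AX_0=-T\Delta$ we get $\|\Delta\|_F\le(L/\alpha)\|X_0\|_F$. The hypothesis on $M$ gives $r/\nu\le\eta/10$, so all of $\mathcal N$ is Hurwitz. For real $\Theta\in\mathcal S^0$ with $\|\Theta\|\le r$, apply the Schwarz lemma to $z\mapsto X_{z\Theta}-X_0$ on $|z|\le\nu/(4r)$. By (17) and the hypothesis on $M$,

$$\|X_\Theta-X_0\|_F\le\frac{72\sqrt{m+1}\,rL}{\alpha\nu^2}\|X_0\|_F\le\frac\eta{10}\|X_0\|_F.$$

Step 1 gives $\|C_\Theta^{-1}\|\le1+\eta/10$. Hence the information form $I_\Theta(\Delta)=\frac12\|C_\Theta^{-1/2}X_\Theta C_\Theta^{-1/2}\|_F^2$ satisfies

$$I_\Theta\le(1+\eta/10)^4I_0\le(1+\eta/2)I_0\quad\text{on }\mathcal S^0.$$

**Step 4: a prior on $\mathcal N$.** We use the matrix van Trees inequality (see Gill & Levit, 1995). For a smooth Gaussian family and a prior density $\psi^2$, with $\psi$ Lipschitz and compactly supported, the Bayes second-moment matrix of any estimator's error is at least

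$$\Big(M\int I_\Theta\,\psi^2+\mathcal J\Big)^{-1},\qquad\mathcal J(\Delta)=4\int(\partial_\Delta\psi)^2.$$

Let $h=r/(8\sqrt d)$ and $\phi(t)=\min\{1,(2-2t)_+\}$. On $\mathcal S^0$, take

$$\psi(\Theta)\propto e^{-\|\Theta\|_F^2/(4h^2)}\phi(\|\Theta\|/r).$$

An isotropic Gaussian on $\mathcal S^0$ with coordinate variance $h^2$ is a conditional expectation of a full Gaussian matrix. Its expected operator norm is therefore at most $2h\sqrt d=r/4$ (Vershynin, 2018, Theorem 7.3.1). By Markov's inequality, $\phi=1$ with Gaussian probability at least $1/2$. Differentiating $\psi$ gives

$$\mathcal J(\Delta)\le16\Big(\frac1{4h^2}+\frac4{r^2}\Big)\|\Delta\|_F^2\le\frac{320d}{r^2}\cdot\frac{2L^2}{\alpha^2}I_0(\Delta)\le\frac{\eta M}2I_0(\Delta).$$

**Step 5: conclusion.** Return to the original coordinates, and let $\mathcal I^0$ be the compression of $\mathcal I$ to $\mathcal S^0$. Projecting $\bar A$ onto $A+\mathcal S^0$ cannot increase its loss on $\mathcal N$. By Steps 3 and 4, the Bayes risk is at least $\operatorname{tr}(\mathcal I^0)^{-1}/((1+\eta)M)$. Cauchy interlacing gives

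$$\operatorname{tr}(\mathcal I^0)^{-1}\ge\operatorname{tr}\mathcal I^{-1}-2md\,\|\mathcal I^{-1}\|\ge\operatorname{tr}\mathcal I^{-1}-16mdL^2/\tau^2.\qquad∎$$

## F Proofs of Lemma 2 and the Corollaries

We work in the original coordinates from here on.

**Lemma 2.** For $\Delta\in\mathcal S^0$, Lemma 1(a) gives $\|\tilde\Delta\|_F^2\le(L/\nu)\|\Delta\|_F^2$. By (17) at $\Theta=0$, which needs no condition on $M$,

$$\langle\Delta,\mathcal I\Delta\rangle\le41(m+1)L\nu^{-3}\|\Delta\|_F^2.$$

The lower bound follows from the min–max principle. The first upper bound follows from $\|\mathcal I^{-1}\|\le8L^2/\tau^2$.

For the second, let $F$ be the pseudo-inverse of $\Delta\mapsto\mathcal L_\Delta C$ on $\mathcal S$, so that $\|F\|\le1/\sigma_\star$. The operator $\mathcal I^{-1}$ is the generalised least-squares covariance for this design and the centred noise $\mathcal L_A(xx^\top-C)$. By the Gauss–Markov theorem it is dominated by the covariance of $F\mathcal L_A(xx^\top)$. That covariance has trace at most $4\|A\|^2\,\mathbb E|x|^4/\sigma_\star^2$, and $\mathbb E|x|^4\le3(\operatorname{tr}C)^2$. ∎

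**Corollary 1.** Take $L=\sqrt3\Lambda$, $\delta=1/M$ and $\mu=\sqrt\eta\,\nu_0/2$. By Lemma 1, $\alpha$ is bounded below. Since $M/(\ell\log(2M))\to\infty$, we may let $\eta\to0$ slowly enough that Theorems 2 and 3 both apply. Lemma 2 gives $\operatorname{tr}\mathcal I^{-1}\asymp n^2$, whereas the correction terms in those theorems are $O(n)$. The Frobenius projection does not increase the loss, and it bounds the contribution of the complement of $\mathcal G$ by $9d\Lambda^2/M$. ∎

**Corollary 2.** Put $\Delta=\widehat A-A$. Applying (8) to $u_1^\top\Delta u_2$, with $u_1,u_2$ in the net, gives the operator-norm bound on $\mathcal G$ outside an event of probability $\delta$. Then $r_\Gamma\|\Delta\|\le1/2$. With $R_z=(zI-A)^{-1}$, the Neumann series gives

$$\widehat\kappa(j)-\kappa(j)=\frac1{2\pi\mathrm i}\oint_\Gamma e_j^\top R_z\Delta R_ze_j\,dz+O\big(|\Gamma|r_\Gamma^3\|\Delta\|^2\big).$$

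The integral term is a fixed linear functional of $\Delta$ with Frobenius dual norm at most $|\Gamma|r_\Gamma^2/(2\pi)$. Apply (8) to its real and imaginary parts with $x=\log(4d/\delta)$, and take a union bound over $j$. ∎

## G Proof of Theorem 4

**Step 1: a global inverse inequality.** For Hurwitz $B\in\mathcal S$, let $\mathsf b(B)=-\log\int\sqrt{p_Ap_B}$, where $p_B$ is the density of one cell. We claim that

$$\rho\,\|B-A\|_F\le32\,(3\|B\|+\|A\|)\sqrt{\mathsf b(B)}.\tag{18}$$

No closeness of $B$ to $A$ is assumed. Fix $t>0$, and put $\Phi=t(C+tI)^{-1}$ and $\Phi'=t(C(B)+tI)^{-1}$. Both lie between $0$ and $I$. Define

$$\Psi(Z)=ZB(I-Z)+(I-Z)B^\top Z+\sigma^2Z^2/t.$$

The two Lyapunov equations give

$$\Psi(\Phi')=0,\qquad\Psi(\Phi)=t(C+tI)^{-1}(\mathcal L_{B-A}C)(C+tI)^{-1}.$$

Lemma 1(a) gives $\sigma^2\|\Phi\|/t\le2\|A\|$ and $\sigma^2\|\Phi'\|/t\le2\|B\|$. Subtracting term by term,

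$$\|\Psi(\Phi)\|_F\le(6\|B\|+2\|A\|)\,\|\Phi-\Phi'\|_F.$$

Let $h_i$ be the eigenvalues of $(\Phi+\Phi')^{-1/2}(\Phi-\Phi')(\Phi+\Phi')^{-1/2}$. By simultaneous diagonalisation, the Hellinger affinity of $N(0,C+tI)$ and $N(0,C(B)+tI)$ is $\prod_i(1-h_i^2)^{1/4}$. Adding independent noise cannot decrease affinity, so

$$\mathsf b(B)\ge-\tfrac14\sum_i\log(1-h_i^2)\ge\tfrac14\sum_ih_i^2\ge\tfrac1{16}\|\Phi-\Phi'\|_F^2.$$

Combining these bounds and taking the supremum over $t$ proves (18).

**Step 2: the likelihood bound.** All candidates have covariance at least $\sigma^2I/(4\Lambda)$, so their likelihoods are uniformly bounded and the minimum defining $\check A$ exists. Since $|\mathcal A_{k,j}|\le(d^22^{j+3})^k$, the sum of $e^{-\operatorname{pen}}$ over all candidate triples is at most one. Also $\mathbb E\sqrt{q_B/q_A}=e^{-M\mathsf b(B)}$. By Markov's inequality, with probability at least $1-\delta/2$ every candidate satisfies

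$$M\mathsf b(B)\le\tfrac12\log(q_A/q_B)+\operatorname{pen}+\log(2/\delta).\tag{19}$$

The estimator $\check A$ minimises the right side.

**Step 3: one good candidate.** Let $j=\lceil\log_2(2d^2M\Xi)\rceil$. Obtain $B$ by rounding the entries of $A$ towards zero to multiples of $2^{-j}\Lambda$. Then $\|B-A\|\le d2^{-j}\Lambda\le\Lambda$, and

$$\|\mathcal L_BC+D\|\le\theta\sigma^2,\qquad\theta=\frac1{2dM}.$$

So $B$ is Hurwitz and belongs to $\mathcal A_{k,j}$. The map $-\mathcal L_B^{-1}$ preserves the semidefinite order, which gives $(1-\theta)C(B)\preceq C\preceq(1+\theta)C(B)$. A Gaussian integral now yields

$$\mathbb E[q_A/q_B]\le(1-\theta^2)^{-dM/2}\le2.$$

Hence $q_A/q_B\le4/\delta$ with probability at least $1-\delta/2$. Together with (19),

$$M\mathsf b(\check A)\le\operatorname{pen}(k,j)+2\log(4/\delta)\le c\big(k\log(dM\Xi)+\log(1/\delta)\big).$$

Applying (18) with $\|\check A\|\le2\Lambda$ completes the proof. ∎

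## H Limitations

The results concern the linearised Gaussian model with known mean and noise level. They do not control the linearisation error, which matters near a fold of a nonlinear system. We assume independent cells, whereas Anonymous (2026) allows dependence between episodes and assumes the accuracy of the smoothed covariance instead. Only Theorem 1 covers a parameter that changes between episodes. The exact constant requires a lower bound on $\nu$ to tune $\mu$, and we have not optimised how the sample-size thresholds depend on $\eta$ and the margins. Whether the rate of Theorem 4 can be attained in polynomial time remains open.
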